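# Secrecy through Mutual Audits in Cognitive Radio Networks: A Two-Thirds Threshold for Colluding Half-Duplex Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a primary user and its destination that want a secret key in the presence of secondary users, an unknown $t$ of which collude and deviate arbitrarily. The network has $N$ single-antenna half-duplex nodes, real Gaussian links with fixed and known gains, an authenticated public channel, and no pre-shared secrets. A protocol may abort under attack, and deviating users need not respect the power constraint. For every gain matrix whose square submatrices between disjoint sets of nodes are nonsingular, we show that the key capacity has positive degrees of freedom if and only if $t<2N/3$. For $t\ge 2N/3$, it stays bounded as the power grows. For $t\le N/2$, the whole capacity of the primary link is achievable as a key rate at every power. Moreover, for almost every gain matrix and $2N-3t\ge3$, at least $1-1/(2N-3t-1)$ degrees of freedom are achievable. In large networks they therefore fall from nearly one to zero at two thirds. In our protocols, every node checks the others by listening at secret random times. Finally, we show that if the listening schedule is publicly predictable, the key rate is already bounded for $t\ge N/2$.

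**Index Terms:** Cognitive radio, half-duplex eavesdroppers, collusion, secret key agreement, secure degrees of freedom

## I. Introduction

In a cognitive radio network, a licensed Primary User (PU) shares its band with Secondary Users (SUs) that it has no reason to trust. These users may hear the PU better than its destination does, in which case wiretap coding [1] gives no protection. Khalil and Ekici [2] built a spectrum access game on a different kind of protection: a half-duplex SU cannot eavesdrop while it transmits. Their primary system grants access to dangerous SUs in order to keep them transmitting.

The analysis in [2] excludes collusion, and collusion undermines its premise. If two SUs cooperate, one can send a suitable combination of both signals while the other listens. The destination receives exactly what it expects, so the pair keeps its access and eavesdrops as well. In this paper, we ask how large a coalition can be before the half-duplex constraint stops protecting the PU, when any protocol is allowed.

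Half-duplex adversaries that either jam or listen are studied in [3], [4]. They are outsiders with no assigned signal to check. The closest approach to ours is that of Tahmasbi, Bloch and Yener [5], where the legitimate parties infer an adversary's actions from their physical effects and extract a key afterwards. That work has one adversary, whose actions cannot depend on what it hears. Detection of a Byzantine relay is treated in [6], [7], and Byzantine multiple access is surveyed in [8]. Random half-duplex schedules are used in [9] to confuse a passive eavesdropper.

Key agreement by public discussion goes back to [10], [11]. Compromised terminals that follow the protocol appear in [12], and actively corrupted nodes in networks of point-to-point links appear in [13]. For wireless group keys, [14] studies one malicious insider and leaves colluding insiders open.

We are not aware of an earlier threshold for colluding half-duplex insiders. Our *contributions* concern an $N$-node Gaussian network with public discussion, known gains that are regular in the sense of Definition 2, and security with abort against $t$ colluding SUs of unrestricted power.

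1. We give an undetectable attack that bounds the key rate of every protocol, uniformly in the power, when $t\ge2N/3$. Against predictable schedules it needs only $t\ge N/2$ (Theorem 1).
2. We construct a protocol in which the nodes audit one another. It achieves the capacity of the primary link when $t\le N/2$ (Theorem 2).
3. We show that the secure degrees of freedom are positive exactly when $t<2N/3$ (Theorem 3). A dishonest majority can thus be tolerated.
4. For almost all gains, we show that the secure degrees of freedom tend to their maximum value of one in large networks, for every corrupted fraction below $2/3$ (Theorem 4).

The threshold has a short explanation. Let $k=N-t$ be the number of honest nodes. If any of them might be listening, the coalition needs $k$ transmitters to imitate its assigned signals at all of them. If any of them might be transmitting, it needs $k$ listeners to resolve their signals. A half-duplex radio cannot do both jobs, so this attack takes $2k$ radios. Most of the work lies in proving that no adaptive strategy succeeds with fewer.

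Several tools are borrowed. Random checks followed by privacy amplification are the pattern of quantum key distribution [15]. Impersonation by a linear combination of antennas is known in physical layer authentication [16]. Our converse uses an auxiliary receiver in the manner of Gohari and Anantharam [17]. Section VI combines real interference alignment [18] and aligned jamming [19], [20] with an idea from the repair of storage codes [21].

Section II gives the model and the known facts that we use. Section III presents the attack, and Section IV the audit protocol. Section V establishes the threshold, Section VI treats large networks, and Section VII concludes.

## II. Background

### A. Half-Duplex Network and Secret Key Agreement

Logarithms are binary, and $C(x)=\frac12\log(1+x)$. The node set $\mathcal N$ consists of the PU $A$, the destination $D$, and $N-2$ SUs. In each slot, node $i$ either transmits a real number $X_i$ and receives nothing, or listens and has $X_i=0$. We call this choice its *mode*. A listener $j$ receives

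$$Y_j=\sum_{i\in\mathcal N}g_{ji}X_i+Z_j .$$

The noises are independent standard Gaussian variables. The matrix $G=(g_{ji})$ is fixed and known to all, with $g_{jj}=0$.

Outside the slots, nodes may post finite messages on a free, authenticated public channel that everyone reads, as in [10]–[12]. Nodes have independent private randomness. The *view* $V_i$ of node $i$ consists of its randomness, its receptions and the public transcript. Its actions are functions of its current view. At the end, the transcript determines whether the run is accepted or aborted. If it is accepted, $A$ and $D$ output $m$-bit keys $K_A$ and $K_D$.

A *coalition* is a set $\mathcal T$ of at most $t\le N-2$ SUs, fixed before the run and unknown to the other nodes. Its members pool their views instantly into $V_{\mathcal T}$. They may choose their modes, signals and public messages adaptively, with no power limit. They remain half-duplex, and the coalition has no other radios. For the empty coalition, $V_{\mathcal T}$ is the transcript.

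**Definition 1.** A protocol is *$\epsilon$-secure* if the following hold.

1. When all nodes follow it, $\mathbb E X_i^2\le P$ for every node and slot, and the abort probability is at most $\epsilon$.
2. For every coalition and every strategy, $\Pr[\mathrm{accept},\,K_A\ne K_D]\le\epsilon$ and
$$\Pr[\mathrm{accept}]\cdot\big\|P_{K_AV_{\mathcal T}\mid \mathrm{accept}}-\mathrm{Unif}\times P_{V_{\mathcal T}\mid \mathrm{accept}}\big\|_{\rm TV}\le\epsilon .$$

The *key capacity* $S_t(P)$ is the supremum of the rates, in key bits per slot, achievable with $\epsilon\to0$ as the number of slots grows. The *secure degrees of freedom* are

$$d_t=\liminf_{P\to\infty}\frac{S_t(P)}{C(P)} .$$

Abort must be allowed because a coalition can jam. We may assume $|\mathcal T|=t$, since a smaller coalition can be enlarged by members that follow the protocol. We write $\mathcal H=\mathcal N\setminus\mathcal T$ for the honest set and $k=N-t$ for its size.

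**Definition 2.** The matrix $G$ is *regular* if every square submatrix $G_{\mathcal I,\mathcal J}$ with $\mathcal I\cap\mathcal J=\emptyset$ is nonsingular.

Almost every gain matrix is regular, and so is almost every symmetric (reciprocal) one. We assume throughout that $G$ is regular.

### B. Hashing, Entropy and Approximation Basics

**(F1) Reconciliation [22].** Let $(U_s,O_s)$, $s\le n$, be independent pairs drawn from a fixed finite collection of laws, with $U_s$ finite-valued. For fixed $\delta>0$, a two-universal hash of $U^n$ with at least $\sum_sH(U_s|O_s)+\delta n$ bits, together with $O^n$, determines $U^n$ with probability $1-o(1)$.

**(F2) Leftover hashing [23].** Suppose that no function of $E$ equals $U$ with probability above $2^{-\kappa}$. Then an independent two-universal $m$-bit hash of $U$ is within total variation $\frac12 2^{(m-\kappa)/2}$ of uniform, jointly with $E$ and the hash function.

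**(F3) Diophantine approximation [24, Theorem A].** For almost every real vector $y$ and every finite set $\mathcal M$ of monomials containing $1$, there is $c>0$ such that
$$|w(y)|\ge c\,\|w\|_\infty^{-|\mathcal M|}$$
for every nonzero integer polynomial $w$ supported on $\mathcal M$. Here $\|w\|_\infty$ is the largest absolute value of a coefficient. In particular, an integer polynomial is determined by its value at $y$.

**(F4) Entropy of integer variables.** If an integer variable can be estimated from $E$ with bounded mean square error, then its entropy given $E$ is bounded. Also, if $\xi$ is uniform on $\{1,\dots,Q\}^l$ and $B$ is a fixed integer matrix, then
$$H(B\xi)=\operatorname{rank}(B)\log Q+O(1).$$
For the upper bound in this formula, count the values of a row basis. For the lower bound, condition on the coordinates outside a column basis.

## III. Colluding Eavesdropper Attack

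In this section, we prove the upper bounds. The first lemma is a form of the bound in [17].

**Lemma 1.** Consider an $\epsilon$-secure protocol and a coalition strategy under which the abort probability is at most $\epsilon$. For any random variable $\Gamma$, the final views satisfy

$$(1-3\epsilon)m-2\le I(V_A;V_{\mathcal H\setminus A}\mid V_{\mathcal T},\Gamma)+I(V_{\mathcal H};\Gamma\mid V_{\mathcal T}). \tag{1}$$

*Proof.* Set both keys to zero on abort. Then $K_A$ is within total variation $2\epsilon$ of a uniform key independent of $V_{\mathcal T}$. Coupling and Fano's inequality give $H(K_A|V_{\mathcal T})\ge(1-2\epsilon)m-1$. On the other hand,

$$H(K_A|V_{\mathcal T})\le H(K_A|K_D)+I(K_A;K_D|V_{\mathcal T},\Gamma)+I(K_A;\Gamma|V_{\mathcal T}),$$

and $H(K_A|K_D)\le1+\epsilon m$. Data processing gives (1). ∎

**Lemma 2.** For every $t$, we have $d_t\le1$.

*Proof.* Apply Lemma 1 with the empty coalition and constant $\Gamma$. The right side of (1) is $\Phi=I(V_A;V'|F)$, where $V'$ is the joint view of the other nodes and $F$ is the transcript. Initially $\Phi=0$. Conditioning on a function of either view cannot increase $\Phi$, so public messages do not increase it.

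In a slot, condition on the mode of $A$ at a cost of at most one bit. If $A$ transmits, the further increase is at most the information carried by the Gaussian channel from $X_A$ to the other nodes. If $A$ listens, it is at most the information carried by the channel from $\sum_ig_{Ai}X_i$ to $Y_A$. Bound each by the Gaussian capacity at the conditional input power and apply Jensen's inequality. The total increase is at most $1+C(cP)$, where $c$ depends only on $G$. ∎

We call a protocol *predictable* if the modes it prescribes in each slot are determined by the transcript before that slot.

**Lemma 3.** Suppose that $t\ge2k$, or that the protocol is predictable and $t\ge k$. Then the coalition has a strategy with the following properties.

1. The honest views and the transcript are the same as in the honest run.
2. After each slot, the coalition can estimate $X_{\mathcal H}$ with mean square error at most a constant depending only on $G$.

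*Proof.* Before a slot, the coalition knows a set $\mathcal H_0$ containing all honest listeners and a set $\mathcal H_1$ containing all honest transmitters, with $|\mathcal H_0|+|\mathcal H_1|\le t$. In the first case, take $\mathcal H_0=\mathcal H_1=\mathcal H$. In the second, take the exact sets.

The coalition runs its members' prescribed programs internally. Let $\mathcal L_0\subseteq\mathcal T$ be the prescribed listeners and $x_{\mathcal T}$ the prescribed signals. If $|\mathcal L_0|\ge|\mathcal H_1|$, it obeys the protocol. Otherwise, it enlarges $\mathcal L_0$ to a set $\mathcal L$ of $|\mathcal H_1|$ listeners and chooses $\mathcal T'\subseteq\mathcal T\setminus\mathcal L$ of size $|\mathcal H_0|$. The members of $\mathcal T'$ send

$$X_{\mathcal T'}=G_{\mathcal H_0,\mathcal T'}^{-1}\,G_{\mathcal H_0,\mathcal T}\,x_{\mathcal T}, \tag{2}$$

and the remaining members send zero.

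Every honest listener then receives exactly what it would in the honest run. At each node of $\mathcal L_0$, the coalition subtracts its actual contribution, adds the prescribed one, and passes the result to the internal program. It posts whatever these programs post. Induction over the run proves the first property.

In either case, some set $\mathcal L$ of $|\mathcal H_1|$ members listens. After removing the coalition's own signals, they hold $G_{\mathcal L,\mathcal H_1}X_{\mathcal H_1}+Z_{\mathcal L}$. The matrix is invertible, and the other honest inputs are zero. This proves the second property. ∎

An accurate estimate of the inputs does not by itself bound the key rate, since the honest nodes also hold real-valued noise and may discuss it interactively. The next proof accounts for this.

**Theorem 1.** There is a constant $c(G)$ such that $S_t(P)\le c(G)$ for all $P$ whenever $t\ge2N/3$. For predictable protocols, the same bound holds whenever $t\ge N/2$.

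*Proof.* Use the strategy of Lemma 3, whose abort probability is at most $\epsilon$. In each slot, write $Z_j=\sum_{i\in\mathcal N}Z_{ji}$ with independent Gaussian terms of variance $1/N$. In slot $s$, give an auxiliary receiver

$$\Gamma_s=(g_{ji}X_i+Z_{ji})_{i\in\mathcal H,\ j\ne i},$$

and let $\Gamma$ denote its accumulated observations. A listener $j$ receives the sum of three terms: the entries of $\Gamma_s$ with first index $j$, the coalition's contribution, and the noise $Z'_j=\sum_{i\in\mathcal T\cup\{j\}}Z_{ji}$. The variables $Z'_j$ are independent of one another, of $\Gamma_s$, and of the past.

We claim that $V_A$ and $V_{\mathcal H\setminus A}$ are always independent given $(V_{\mathcal T},\Gamma)$. This holds initially. A public message is a function of one of the three views, so conditioning on it preserves the product form. In a slot, the entries of $\Gamma_s$ with $i=A$ are generated from $V_A$, and the others from $V_{\mathcal H\setminus A}$, with independent noises. Conditioning on $\Gamma_s$ therefore also preserves the product form. Each reception is then a function of the conditioning variables, the receiver's view and its own noise $Z'_j$. This proves the claim, so the first term in (1) is zero.

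The second term $\Psi=I(V_{\mathcal H};\Gamma|V_{\mathcal T})$ starts at zero and does not increase with public messages. Let $Y$ and $Y'$ be the honest and the coalition receptions in slot $s$, and let the views and $\Gamma$ refer to the time before that slot. The new value of $\Psi$ is at most

$$I(V_{\mathcal H},Y,Y';\Gamma\mid V_{\mathcal T})+I(V_{\mathcal H},Y;\Gamma_s\mid V_{\mathcal T},Y',\Gamma).$$

The first summand is the old value, because $(Y,Y')$ depends only on the views and fresh noise. The second equals

$$h(\Gamma_s\mid V_{\mathcal T},Y',\Gamma)-h(\Gamma_s\mid V_{\mathcal H},V_{\mathcal T},Y,Y',\Gamma).$$

By Lemma 3, $\Gamma_s$ can be estimated from $(V_{\mathcal T},Y')$ with bounded mean square error. Hence the first differential entropy is bounded above. The views determine all inputs, so the second is at least

$$h\big((Z_{ji})_{i\in\mathcal H,\,j\ne i}\mid(Z_j)_{j\in\mathcal N}\big).$$

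This constant is finite because each $Z_j$ contains the further term $Z_{jj}$. Thus $\Psi$ grows by at most $c(G)$ per slot, and (1) completes the proof. ∎

**Remark 1.** By (2), the attack uses average power at most $c'P$, where $c'$ depends only on $G$. It needs a constant power margin rather than unlimited power.

## IV. Mutual Audit Protocol

In this section, we reduce security against all adaptive strategies to an entropy calculation for a single slot.

### A. Transmission Plans

A *plan* $\pi$ consists of:

- a set $\mathcal R$ of designated receivers, with $A\notin\mathcal R$;
- independent, finitely supported symbols $U_i$ with $\mathbb EU_i^2<P$, where $U_i=0$ for $i\in\mathcal R$;
- for each $j\in\mathcal R$, a *report* function $\varphi_j$ on $\mathbb R$ with finite range.

For a node set $\mathcal S$, put $W_j^{\mathcal S}=\sum_{i\in\mathcal S}g_{ji}U_i$. Let $\mathcal W_j$ be the support of $W_j^{\mathcal N}$. Let $O_D=W_D^{\mathcal N}+Z_D$ if $D\in\mathcal R$, and $O_D=U_D$ otherwise. The reconciliation cost of the plan is

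$$\operatorname{cost}(\pi)=H\big(U_A\mid O_D,\ (\varphi_j(W_j^{\mathcal N}+Z_j))_{j\in\mathcal R}\big).$$

Now fix a coalition. The shifts that it can add without moving any honest node's noiseless reception out of $\mathcal W_j$ form the set

$$\Sigma_{\mathcal T}=\{\sigma\in\mathbb R^{\mathcal H}:\ \sigma_j+w\in\mathcal W_j\text{ for all }j\in\mathcal H,\ w\in\operatorname{supp}W_j^{\mathcal H}\}.$$

This set is finite and nonempty. We call a set $\mathcal L\subseteq\mathcal T$ of listeners *tolerated* if

$$\mathcal L\subseteq\mathcal R\quad\text{or}\quad|\mathcal L|\le t-k. \tag{3}$$

Define the equivocation

$$e(\mathcal L,\sigma)=H\big(U_A\mid (W_j^{\mathcal H}+Z_j)_{j\in\mathcal L},\ (\varphi_j(W_j^{\mathcal H}+\sigma_j+Z_j))_{j\in\mathcal R\cap\mathcal H}\big).$$

Let $\operatorname{eq}(\pi,\mathcal T)$ be its minimum over tolerated $\mathcal L$ and $\sigma\in\Sigma_{\mathcal T}$.

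### B. Pilots and Tests

Each node $i\notin\mathcal R$ will add a public constant $a_i$, its *pilot*, to its symbol. Put $a_i=0$ for $i\in\mathcal R$. An *action* of the coalition in a slot is a listening set $\mathcal L\subseteq\mathcal T$ and a signal vector $X_{\mathcal T}$ that vanishes on $\mathcal L$. The *shift* of the action is

$$\sigma=G_{\mathcal H,\mathcal T}(X_{\mathcal T}-a_{\mathcal T}).$$

**Lemma 4.** For almost every choice of pilots, the following holds for every coalition and every $\mathcal L$ that is not tolerated. The set of shifts of actions with listening set $\mathcal L$ is at positive distance from $\Sigma_{\mathcal T}$.

*Proof.* By (3), there is $i\in\mathcal L\setminus\mathcal R$, and $|\mathcal T\setminus\mathcal L|<k$. By regularity, the columns of $G_{\mathcal H,\mathcal T}$ indexed by $(\mathcal T\setminus\mathcal L)\cup\{i\}$ are linearly independent. Choose a vector $z$ orthogonal to those indexed by $\mathcal T\setminus\mathcal L$, but not to column $i$. Every shift in question satisfies

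$$z^{\top}\sigma=-z^{\top}G_{\mathcal H,\mathcal T}\,a_{\mathcal T}.$$

The right side is a linear form in the pilots with a nonzero coefficient on $a_i$. For almost all pilots, it avoids the finite set $z^{\top}\Sigma_{\mathcal T}$, which does not depend on the pilots. There are finitely many pairs $(\mathcal T,\mathcal L)$. ∎

Fix a list of $q$ plans and a number $\delta>0$. For each plan, choose pilots as in Lemma 4, small enough that $\mathbb E(U_i+a_i)^2\le P$. Let $b$ be the logarithm of the largest alphabet size of $U_A$ among the plans. Let $\mu$ be the least positive probability of a value of $(U_i)_{i\in\mathcal N}$ in any plan.

Call an action *good* if its shift is at maximum-norm distance less than $\Delta$ from $\Sigma_{\mathcal T}$, and *bad* otherwise. Choose $\Delta>0$ so that, for all plans and coalitions:

- **(a)** every good action has a tolerated listening set;
- **(b)** every good action has $e(\mathcal L,\sigma)\ge\operatorname{eq}(\pi,\mathcal T)-\delta$;
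- **(c)** for each $j\in\mathcal H$, distinct points of $\mathcal W_j-\operatorname{supp}W_j^{\mathcal H}$ are more than $2\Delta$ apart.

Lemma 4 gives (a). For (b), the joint law defining $e(\mathcal L,\sigma)$ is continuous in $\sigma$ in total variation. Since $U_A$ is finite-valued, $e(\mathcal L,\sigma)$ is continuous too. Condition (c) concerns finitely many finite sets.

Put $\psi_j(w)=\min\{1,\operatorname{dist}(w,\mathcal W_j)/\Delta\}$. Every bad action satisfies

$$\sum_{j\in\mathcal H}\mathbb E\,\psi_j(W_j^{\mathcal H}+\sigma_j)\ge\mu. \tag{4}$$

Indeed, if (4) fails, then $\psi_j(w+\sigma_j)<1$ for every $j\in\mathcal H$ and $w\in\operatorname{supp}W_j^{\mathcal H}$. So $\sigma_j$ is at distance less than $\Delta$ from a point of $\mathcal W_j-w$ for each such $w$. By (c), these points coincide, and the action is good.

A node cannot evaluate $\psi_j$ on its noiseless reception. The next lemma provides a substitute.

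**Lemma 5.** For every $\eta>0$, there is a bounded function $f_j$ such that
$$|\mathbb Ef_j(w+Z_j)-\psi_j(w)|\le\eta\qquad\text{for all }w\in\mathbb R.$$

*Proof.* The function $1-\psi_j$ is continuous with compact support. Convolution with a Fejér kernel of large bandwidth gives a uniform $\eta$-approximation $\chi$ whose Fourier transform is continuous with compact support. Let $1-f_j$ be the inverse Fourier transform of $\hat\chi(\omega)e^{\omega^2/2}$. It is real and bounded, and its convolution with the standard Gaussian density is $\chi$. ∎

Take $\eta=\delta\mu/(6N)$. Then choose an audit probability $0<p<1/(2N)$ such that, for all plans and nodes,

$$2Np\,\|f_j\|_\infty\le\eta,\qquad H_2(Np)+Npb\le\delta, \tag{5}$$

where $H_2$ is the binary entropy function.

### C. Proposed Protocol

Each plan is used for $n$ slots, as follows.

1. In each slot, node $i$ draws a fresh symbol $U_i$ and a private coin that equals $1$ with probability $p$. It listens if $i\in\mathcal R$ or its coin is $1$. Otherwise it transmits $U_i+a_i$.
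2. A listener $j$ forms $\tilde Y_j=Y_j-\sum_ig_{ji}a_i$. If its coin is $1$, it adds $f_j(\tilde Y_j)$ to its score for the current plan.

Let $\mathbf U$ be the sequence of all $qn$ symbols drawn by $A$. The remaining steps use the public channel. Each hash function is two-universal, freshly drawn, and announced when it is used.

3. The designated receivers post their reports $\varphi_j(\tilde Y_j)$. Every node posts one bit, raising an alarm if one of its scores exceeds $3\eta pn$.
4. Node $A$ posts a hash of $\mathbf U$ with $\lceil n\sum_\pi(\operatorname{cost}(\pi)+2\delta)\rceil$ bits, and $D$ forms an estimate $\hat{\mathbf U}$.
5. Node $A$ posts a second hash of $\mathbf U$ with $\lceil\delta n\rceil$ bits. Node $D$ posts one bit, raising an alarm if $\hat{\mathbf U}$ does not match.
6. The run is accepted if no alarm was raised. Node $A$ then announces a third hash function with $m$ output bits. The keys are its values at $\mathbf U$ and $\hat{\mathbf U}$.

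### D. Security Analysis

In this subsection, $o(1)$ refers to $n\to\infty$ and is uniform over coalition strategies.

**Lemma 6.** In the honest run, Step 3 raises an alarm with probability $o(1)$. Under any attack, the probability that the run is accepted while some plan has more than $\delta n$ bad actions is $o(1)$.

*Proof.* Condition on the past, including the coalition's current action, and on the coin of an honest node $j$ being $1$. With probability at least $1-Np$, all other honest coins are $0$. In that case $\tilde Y_j=W_j^{\mathcal H}+\sigma_j+Z_j$; the silence of $j$ is irrelevant because $g_{jj}=0$.

By Lemma 5 and (5), the mean increment of the score of $j$, given the past, is therefore within $2\eta p$ of

$$p\,\mathbb E\,\psi_j(W_j^{\mathcal H}+\sigma_j).$$

The increments are bounded. By Azuma's inequality, with probability $1-o(1)$, every honest score is within $\eta pn$ of the sum of its conditional means.

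For the honest run, apply this with $\mathcal H=\mathcal N$ and $\sigma=0$. Since $\psi_j(W_j^{\mathcal N})=0$, no score exceeds $3\eta pn$ on that event.

Under attack, the same event and acceptance imply that $\mathbb E\psi_j(W_j^{\mathcal H}+\sigma_j)$ sums to at most $6\eta n$ over the slots of a plan, for each honest $j$. By (4), the plan has at most $6N\eta n/\mu=\delta n$ bad actions. ∎

**Proposition 1.** For any list of $q$ plans,

$$S_t(P)\ge\frac1q\min_{|\mathcal T|=t}\sum_\pi\big(\operatorname{eq}(\pi,\mathcal T)-\operatorname{cost}(\pi)\big). \tag{6}$$

*Proof.* We check acceptance, correctness and secrecy in turn.

*Acceptance.* In the honest run, the slots are independent. In a given slot, all coins are $0$ with probability at least $1-Np$. By (5), the entropy of $U_A$ given the data of $D$ and the reports is thus at most $\operatorname{cost}(\pi)+\delta$. Fact (F1) and Lemma 6 show that the run is accepted with probability $1-o(1)$.

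*Correctness.* Under any attack, $\hat{\mathbf U}$ is fixed before the second hash function is drawn. A wrong estimate passes Step 5 with probability at most $2^{-\delta n}$.

*Secrecy.* Let $R$ be the coalition's randomness. Let $\Omega_s$ consist of the following data of slot $s$:

- the honest coins;
- the honest reports;
- the values $\sum_{i\in\mathcal H}g_{ji}X_i+Z_j$ at the coalition's listeners.

The action $\alpha_s$ in slot $s$ is a function of $(R,\Omega_1,\dots,\Omega_{s-1})$. Given the whole past, the law of $(U_{A,s},\Omega_s)$ depends only on the plan and $\alpha_s$. Denote this law by $P_{\alpha_s}$. With $\boldsymbol\Omega=(\Omega_s)_s$, it follows that

$$P(\mathbf U\mid R,\boldsymbol\Omega)=\prod_s P_{\alpha_s}(U_{A,s}\mid\Omega_s). \tag{7}$$

The variables $\xi_s=-\log P_{\alpha_s}(U_{A,s}|\Omega_s)$ are nonnegative, and their conditional second moments are bounded in terms of $b$. If $\alpha_s$ is good, consider the event that all honest coins are $0$. By (b) and (5), the conditional mean of $\xi_s$ is at least

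$$(1-Np)\,e(\mathcal L,\sigma)\ge\operatorname{eq}(\pi,\mathcal T)-2\delta .$$

By Chebyshev's inequality for martingale differences, the sum of the $\xi_s$ over a plan is within $\delta n$ of the sum of their conditional means with probability $1-o(1)$. Put

$$\kappa=n\sum_\pi\big(\operatorname{eq}(\pi,\mathcal T)-(3+b)\delta\big).$$

Let $\mathcal E$ be the event that the run is accepted and (7) is at most $2^{-\kappa}$. Since $\operatorname{eq}(\pi,\mathcal T)\le b$, Lemma 6 gives $\Pr[\mathrm{accept},\,\mathcal E^c]=o(1)$.

Apart from reports and hash functions, the honest nodes post a string $\Lambda$ of

$$\ell\le n\sum_\pi\operatorname{cost}(\pi)+3q\delta n+N+3$$

bits. Before Step 6, the coalition's view is a function of $R$, $\boldsymbol\Omega$, $\Lambda$ and the first two hash functions. Those functions are independent of $(\mathbf U,R,\boldsymbol\Omega)$. Consider any guess of $\mathbf U$ from these data. A union bound over the values of $\Lambda$ shows that the probability that the guess is correct and $\mathcal E$ occurs is at most $2^{\ell-\kappa}$.

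Apply (F2) conditionally on $\mathcal E$, which is independent of the third hash function. The secrecy error in Definition 1 is then at most

$$\tfrac12\,2^{(m+\ell-\kappa)/2}+o(1).$$

This tends to zero for every coalition if $m/(qn)$ is at most the right side of (6) minus $(7+b)\delta$. The number $b$ does not depend on $\delta$, so letting $\delta\to0$ proves (6). ∎

## V. Hidden Coalition

We now choose plans that work without knowledge of the coalition. When at least half of the nodes are honest, one plan suffices.

**Theorem 2.** If $G$ is regular and $t\le N/2$, then $S_t(P)\ge C(g_{DA}^2P)$ for every $P>0$, and $d_t=1$.

*Proof.* Take $\mathcal R=\{D\}$ with a constant report, and $U_i=0$ for every SU. The SUs thus send only pilots. Since $t\le k$, only $\mathcal L=\emptyset$ is tolerated, and $\operatorname{eq}(\pi,\mathcal T)=H(U_A)$. Proposition 1 gives the rate $I(U_A;g_{DA}U_A+Z_D)$. Finitely supported inputs with $\mathbb EU_A^2<P$ approach the Gaussian capacity. Regularity gives $g_{DA}\ne0$, and Lemma 2 completes the proof. ∎

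Beyond one half, the coalition can free $t-k$ listeners without being detected. We therefore let every honest node transmit, and use corrupted nodes as the designated receivers.

**Lemma 7.** If $N/2<t<2N/3$, then $d_t\ge\binom{N-2}{t}^{-1}$.

*Proof.* Here $k<t\le2k-1$. Let $Q=\lceil\sqrt P\rceil-1$, with $P$ large. We use one plan for each of the $\binom{N-2}{t}$ sets $\mathcal S$ of size $k$ that contain $A$ and $D$.

In the plan for $\mathcal S$, the nodes of $\mathcal S$ use uniform symbols on $\{1,\dots,Q\}$, and all other symbols are zero. The set $\mathcal R$ consists of any $k-1$ nodes outside $\mathcal S$. Receiver $j$ clips its observation to a bounded interval containing $\mathcal W_j$ and reports the nearest integer.

Each report is within $|Z_j|+\frac12$ of $W_j^{\mathcal N}$. Node $D$ subtracts its own contribution and inverts $G_{\mathcal R,\mathcal S\setminus D}$. This estimates $U_A$ with bounded mean square error. By (F4), every plan has cost $O(1)$.

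Fix a coalition and consider the plan with $\mathcal S=\mathcal H$. It has no honest reports, and each tolerated set has at most $k-1$ members. Adding listeners only lowers the equivocation, so suppose that $|\mathcal L|=k-1$. Put $E=(W_j^{\mathcal H}+Z_j)_{j\in\mathcal L}$. The Gaussian capacity bound gives

$$I(U_{\mathcal H};E)\le(k-1)\log Q+O(1).$$

Since $G_{\mathcal L,\mathcal H\setminus A}$ is invertible, (F4) gives $H(U_{\mathcal H\setminus A}|U_A,E)=O(1)$. Therefore

$$H(U_A|E)=k\log Q-I(U_{\mathcal H};E)-H(U_{\mathcal H\setminus A}|U_A,E)\ge\log Q-O(1).$$

All other plans have nonnegative equivocation. The result follows from Proposition 1. ∎

Theorems 1 and 2 and Lemma 7 together prove the main result.

**Theorem 3.** For every regular gain matrix and every $0\le t\le N-2$,

$$d_t>0\quad\text{if and only if}\quad t<\frac{2N}{3}.$$

If $t\ge2N/3$, then $S_t(P)$ is bounded in $P$.

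**Remark 2.** At $t=N/2$, predictable protocols have zero secure degrees of freedom, while Theorem 2 achieves one. The whole difference comes from keeping the listening times secret, although the audits occupy an arbitrarily small fraction of the slots.

## VI. Large Networks

Lemma 7 guesses the coalition, and its rate can be very small. In this section, we give a single plan that works against all coalitions at once. Most SUs jam. A few others each decode one part of the jamming seen at $D$ and publish it.

### A. Alignment Analysis

**Theorem 4.** Suppose that $2N-3t\ge2$, and let $\rho=\max\{2,\,2N-3t-1\}$. For almost every gain matrix, and for almost every symmetric gain matrix,

$$1-\frac1\rho\le d_t\le1 .$$

*Proof.* By Lemma 2 and Theorem 2, it remains to prove the lower bound for $t>k$.

*Roles and coordinates.* Put $r=\rho-2$. Choose $r$ SUs as *reporters* and label them $\mathcal K=\{1,\dots,r\}$. The other SUs form the set $\mathcal J$ of *jammers*. Take $\mathcal R=\mathcal K\cup\{D\}$, with a constant report for $D$.

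Let $\theta=g_{DA}$. For an SU $j$ and $i\in\mathcal J\cup\{A\}$, define

$$\gamma_{ji}=\begin{cases}g_{ji}-\theta^jg_{Di},&j\in\mathcal K,\ i\in\mathcal J,\\ g_{ji},&\text{otherwise.}\end{cases}$$

Let $y=(y_1,\dots,y_v)$ list the free gain parameters other than $\theta$, with $\gamma_{ji}$ replacing $g_{ji}$ for $j\in\mathcal K$, $i\in\mathcal J$. In the symmetric case, each unordered pair is counted once. This change of variables is triangular with Jacobian one. We may therefore assume that $G$ is regular and that $(\theta,y)$ satisfies (F3).

For a polynomial $w$ in $(\theta,y)$, let $[w]_c$ be the sum of its terms whose exponent of $\theta$ is congruent to $c$ modulo $\rho$.

*Signals.* Fix an integer $M\ge2$. With nonnegative exponents, define

$$\begin{aligned}
\mathcal M&=\{\theta^\beta y^\alpha:\ \beta<\rho M,\ \rho\nmid\beta,\ \text{all }\alpha_l<M\},\\
\mathcal M^-&=\{\theta^\beta y^\alpha\in\mathcal M:\ \text{all }\alpha_l<M-1\},\\
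\mathcal M^+&=\{\theta^\beta y^\alpha:\ \beta<\rho(M+1),\ \text{all }\alpha_l\le M\}.
\end{aligned}$$

Each $i\in\mathcal J\cup\{A\}$ draws a polynomial $x_i$ supported on $\mathcal M$, with independent uniform coefficients in $\{1,\dots,Q\}$. Note that $[x_i]_0=0$. Its symbol is

$$U_i=\lambda\, x_i(\theta,y),\qquad\lambda=Q^{|\mathcal M^+|+1}.$$

By (F3), $U_i$ determines $x_i$. The power constraint allows

$$\log Q=\frac{C(P)}{|\mathcal M^+|+2}-O(1). \tag{8}$$

For a node set $\mathcal S$, let $J^{\mathcal S}=\sum_{i\in\mathcal S\cap\mathcal J}g_{Di}x_i$, regarded as a polynomial. Then $W_j^{\mathcal S}=\lambda w_j^{\mathcal S}(\theta,y)$, where for $D$ and for every SU $j$,

$$w_D^{\mathcal N}=\theta x_A+J^{\mathcal N},\qquad
w_j^{\mathcal S}=\sum_{i\in\mathcal S\setminus\mathcal R}\gamma_{ji}x_i+\mathbf 1\{j\in\mathcal K\}\,\theta^jJ^{\mathcal S}. \tag{9}$$

These polynomials are supported on $\mathcal M^+$ and have coefficients between $0$ and $2NQ$. By (F3), distinct points of $\mathcal W_j$, for $j\in\mathcal R$, are at least a constant times $Q$ apart. Nearest-point decoding thus recovers $w_j^{\mathcal N}$ with error probability tending to zero as $Q\to\infty$. Reporter $j$ reports the part $[\,\cdot\,]_0$ of its decoded polynomial.

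*Cost.* For a reporter $j$, the coefficients $\gamma_{ji}$ are variables of $y$. Hence (9) gives

$$[w_j^{\mathcal S}]_0=\theta^j[J^{\mathcal S}]_{\rho-j}. \tag{10}$$

Correct reports therefore reveal $[J^{\mathcal N}]_c$ for $c=2,\dots,\rho-1$. Also $[J^{\mathcal N}]_0=0$. From

$$[w_D^{\mathcal N}]_c=\theta[x_A]_{c-1}+[J^{\mathcal N}]_c,\qquad c\in\{0,2,\dots,\rho-1\},$$

node $D$ recovers every nonzero part of $x_A$. Fano's inequality gives $\operatorname{cost}(\pi)=o(\log Q)$.

*Reports under attack.* Fix a coalition, a tolerated set $\mathcal L$, and $\sigma\in\Sigma_{\mathcal T}$. For an honest reporter $j$, the value $W_j^{\mathcal H}+\sigma_j$ always lies in $\mathcal W_j$. Its polynomial differs from $w_j^{\mathcal H}$ by an integer polynomial with the fixed value $\sigma_j/\lambda$. By (F3), that difference is a fixed polynomial. By (10), the report of $j$ thus agrees with a function of $J^{\mathcal H}$ with probability tending to one.

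The report alphabets have size $Q^{O(1)}$. Fano's inequality and (9) now give

$$e(\mathcal L,\sigma)\ge H(x_A\mid\mathcal F)-o(\log Q), \tag{11}$$

where $\mathcal F$ is the list of linear forms

$$\sum_{i\in\mathcal H\setminus\mathcal R}\gamma_{ji}x_i\qquad(j\in\mathcal L),$$

together with $J^{\mathcal H}$ if $r\ge1$.

*Equivocation.* There are at least as many honest jammers as forms in $\mathcal F$:

- If $r=0$, there are $k-2$ honest jammers. By (3) and $2k-t\ge2$, we have $|\mathcal L|\le t-k\le k-2$.
- If $r\ge1$, then $r=2k-t-3$. By (3), the number of honest jammers is
$$k-2-r+|\mathcal K\cap\mathcal T|=(t-k)+1+|\mathcal K\cap\mathcal T|\ge|\mathcal L|+1.$$

Choose a set $\mathcal I$ of as many honest jammers as there are forms. Consider the coefficient matrix of $\mathcal F$ on the columns $\mathcal I\cup\{A\}$. Its rows are indexed by nodes of $\mathcal L\cup\{D\}$, a set disjoint from $\mathcal I\cup\{A\}$. Its nonzero entries are therefore distinct variables of $y$, even when $G$ is symmetric. The square submatrix on $\mathcal I$ has no zero entries, so its determinant is a nonzero polynomial.

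The signed maximal minors give a kernel vector $(z_i)_{i\in\mathcal I\cup\{A\}}$. Its entries are multilinear polynomials in $y$, and $z_A\ne0$. If $\mathcal F$ is empty, take $z_A=1$.

Regard $\mathcal F$ as an integer linear map on the coefficients of the honest polynomials. For any real polynomial $u$ supported on $\mathcal M^-$, each $z_iu$ is supported on $\mathcal M$. The vector $(z_iu)_i$, extended by zeros, lies in the real kernel of this map. The map $u\mapsto z_Au$ is injective. Hence the projection of the kernel onto the coefficients of $x_A$ has dimension at least $|\mathcal M^-|$. This dimension equals $\operatorname{rank}(x_A,\mathcal F)-\operatorname{rank}(\mathcal F)$, so (F4) gives

$$H(x_A\mid\mathcal F)\ge|\mathcal M^-|\log Q-O(1).$$

Combining this with (8), (11) and Proposition 1, we obtain

$$d_t\ge\frac{|\mathcal M^-|}{|\mathcal M^+|+2}=\frac{(\rho-1)M(M-1)^v}{\rho(M+1)^{v+1}+2}.$$

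Letting $M\to\infty$ completes the proof. ∎

**Corollary 1.** Fix $0\le\tau<1$ and let $t=\lfloor\tau N\rfloor$. For each $N$, take a regular gain matrix outside the null set of Theorem 4. Then

$$\lim_{N\to\infty}d_t=\begin{cases}1,&\tau<2/3,\\0,&\tau>2/3.\end{cases}$$

*Proof.* For $\tau<2/3$, we have $\rho\to\infty$ in Theorem 4. For $\tau>2/3$, Theorem 1 applies for all large $N$. ∎

### B. Numerical Examples

The results determine $d_t$ for every regular network with at most six nodes. For $N\le5$, Theorem 2 and Lemma 7 give $d_t=1$ even if all SUs collude. For $N=6$, we have $d_t=1$ for $t\le3$ and $d_4=0$.

The table shows the bounds for $N=30$ and almost every gain matrix. Predictable protocols have zero secure degrees of freedom from $t=15$ onward.

| $t$ | $\le15$ | $16$ | $17$ | $18$ | $19$ | $\ge20$ |
|---|---|---|---|---|---|---|
| $d_t$ | $1$ | $\ge10/11$ | $\ge7/8$ | $\ge4/5$ | $\ge1/2$ | $0$ |

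## VII. Conclusion

We determined when half-duplex operation protects a primary user from colluding secondary users at high power. For regular known gains, with authenticated public discussion and security with abort, the secure degrees of freedom are positive exactly when the coalition holds fewer than two thirds of the nodes. Up to one half, the full capacity of the primary link is achievable as a key rate. For almost all gains, large networks retain nearly one degree of freedom at every fixed corrupted fraction below two thirds.

The exact value of $d_t$ for $N/2<t<2N/3$ remains open in general. Our protocols use exact knowledge of the gains and the noise law, and the block lengths they need may be very large. The converse gives the coalition a constant power margin, so it does not cover hardware that enforces the same power limit on every node. Finally, we did not model the users' incentives to take part. Combining audits with the spectrum access rewards of [2] is a natural next step.
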